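\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1 }}{\hfill$\Box$\smallbreak}
\newcommand{\step}[1]{\smallbreak\noindent\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Minimax optimal dual control ---\\ The case of several identical plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bellman equation of minimax dual control is solved exactly when one controller runs at least $n+m$ copies of an unknown linear plant with $n$ measured states and $m$ inputs. The pair $(A,B)$ may range over any compact set, and no common Lyapunov function is needed. The solution is a supremum of quadratic forms, generated by Riccati inequalities on finite probability trees. It gives a necessary and sufficient condition for a gain to be achievable, and the condition remains necessary for a single plant under randomized control. For fixed $n$, unit input weight and a compact set of stabilizable plants specified through $(A,BB^\top)$, the squared optimal gain is shown to be $(\kappa+o(1))m$, with an explicit constant $\kappa$. It is also shown that pooling data from several plants can reduce the gain from exponential in $m$ to at most order $\sqrt m$.
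\end{abstract}

\section{Introduction}

An input to an unknown plant both regulates it and produces information about it. Balancing these two effects is the dual control problem of \cite{feldbaum}, surveyed in \cite{wittenmark,mesbah}. The worst-case version, where the criterion is the $\ell_2$-gain of the closed loop with learning included, goes back to \cite{cusumano,didinsky,megretski,vinnicombe}.

In \cite{rantzer21}, this problem was reduced to a Bellman equation in the state and a data matrix. An upper bound was given for finite model sets, and an exact formula for the optimal gain was put forward as a goal. Structured model sets were later treated in \cite{rantzerfull,rantzercones}. Our starting point is \cite{rantzer26}, which studies a Bellman inequality with randomized inputs for known $A$, one input and the Lyapunov function $|x|^2$, and asks for the removal of these three restrictions.

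In \cite{rantzer26}, expectations are taken inside the maximum over models, so the Bellman operator acts on second moments. One trajectory does not reveal these moments, but a population of identical plants does. We show that $n+m$ plants are enough, and solve the resulting Bellman \emph{equation} without any of the three restrictions (Theorems~\ref{thm:gain} and~\ref{thm:Bellman}). For fewer plants, the solution is a lower bound.

The solution involves infinitely many trees, so it is not a finite test. Nevertheless, it can be evaluated. Theorem~\ref{thm:kappa} gives the exact leading term of the optimal gain for fixed $n$ and many inputs, when the plants are stabilizable and only $A$ and $BB^\top$ are constrained. Theorem~\ref{thm:N} quantifies the role of the number of plants. With one plant, exponential growth in the dimension is unavoidable \cite{chenhazan}, and an exponential gain is achieved for fully actuated systems in \cite{chenghai}. With $m$ plants, a gain of order $\sqrt m$ is achievable for every bounded and uniformly stabilizable model set.

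Several ingredients are borrowed. The data matrix and the two-model form of our Riccati expression are from \cite{rantzer21}. The use of a minimax theorem on input moments is from \cite{rantzer26}. Martingales of beliefs are the standard description of an informed player in games with incomplete information \cite{aumann,cardaliaguet}, and Riccati recursions on belief trees are used in \cite{ghimire} for games with privately known payoffs. Theorem~\ref{thm:N} adapts the growing probes and the rotation argument of \cite{chenhazan} and the restarts of \cite{chenghai}. Earlier work on adaptive control with shared data addresses parameter convergence, stabilization and regret \cite{wensing,faradonbeh,lee}, rather than the minimax gain.

\section{Notation and Preliminaries}
\label{sec:notation}

For a matrix $X$, the Frobenius norm is $|X|$ and the spectral norm is $\|X\|$. We write $\langle X,Y\rangle=\tr X^\top Y$ and $|X|_P^2=\tr X^\top PX$, also when the symmetric matrix $P$ is indefinite. Stacking $X$ on top of $U$ gives $(X,U)$.

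Let $\cM$ be a non-empty compact set of models $\theta=[A\;\,B]\in\R^{n\times(n+m)}$, and let $S\succ0$, $R\succeq0$. We assume that no $u\ne0$ satisfies both $Ru=0$ and $Bu=0$ for all models. Such input directions have no effect and can be removed.

Consider $N$ plants with the same model and separate disturbances. Collecting their signals as columns gives
\begin{align}
  X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=0, \label{eqn:system}
\end{align}
with $X_t\in\R^{n\times N}$. A controller selects $U_t$ from $X_0,\dots,X_t$ and possibly from private random numbers. Random inputs must have finite second moments whenever the past disturbances do. The controller \emph{achieves the gain $\gamma>0$} if
\begin{align}
  \E\sum_{t=0}^T\left(|X_t|_S^2+|U_t|_R^2\right)\le\gamma^2\,\E\sum_{t=0}^T|W_t|^2 \label{eqn:gain}
\end{align}
for all $T$, all $\theta\in\cM$ and all choices of $W_t$ as a function of $X_0,U_0,\dots,X_t,U_t$. The infimum of achievable gains is denoted $\gamma_N$. Put
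\begin{align*}
  Z_t&:=\sum_{k<t}(X_k,U_k,X_{k+1})(X_k,U_k,X_{k+1})^\top,\\
  z_\theta(Z)&:=\gamma^2\tr\left([\theta\;\,{-I}]\,Z\,[\theta\;\,{-I}]^\top\right).
\end{align*}
For the true model, $z_\theta(Z_t)=\gamma^2\sum_{k<t}|W_k|^2$.

For $P\prec\gamma^2I$, let $f(P):=P+P(\gamma^2I-P)^{-1}P$. Then
\begin{align}
  |y|^2_{f(P)}=\max_v\left(|v|_P^2-\gamma^2|v-y|^2\right), \label{eqn:f}
\end{align}
with maximizer $v=(I-\gamma^{-2}P)^{-1}y$. In particular, $f$ is monotone and $f(P)\succeq P$.

A \emph{scenario} is a finite rooted tree with transition probabilities on the edges, a model from $\cM$ at each leaf and a symmetric $n\times n$ matrix $P$ at each node. Edges of probability zero are deleted. A random walk starts at the root and remains at the leaf that it reaches, so a leaf counts as its own child. Let $\theta$ be the model at that leaf and $P_t$ the matrix at the node visited at time $t$. Expectation given this node is written $\E_t$, and $\bar\theta_t=[\bar A_t\;\,\bar B_t]:=\E_t\theta$.

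The scenario is \emph{feasible} if $P=0$ at the leaves, $P\prec\gamma^2I$ at all nodes other than the root, and
\begin{align}
  |x|^2_{P_t}&\le|x|_S^2+|u|_R^2\notag\\
  &\quad+\E_t\Big[|\bar\theta_{t+1}\xi|^2_{f(P_{t+1})}-\gamma^2|(\theta-\bar\theta_{t+1})\xi|^2\Big] \label{eqn:Ric}
\end{align}
at every node, for all vectors $\xi=(x,u)$. A scenario can be viewed as a plan for disclosing the model, fixed in advance by the adversary. The last term in \eqref{eqn:Ric} is the cost of the disturbances that conceal what has not yet been disclosed.

\section{Main results}

\begin{thm}\label{thm:gain}
{\it In the setting of Section~\ref{sec:notation}, the following are equivalent for every $\gamma>0$.

(i) For some $N$, the gain $\gamma$ is achieved by some controller, possibly randomized.

(ii) Every feasible scenario has $P_0\preceq\gamma^2I$.

(iii) For every $N\ge n+m$, the gain $\gamma$ is achieved by a deterministic control law $U_t=\mu(X_t,Z_t)$.

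\noindent Hence, if $\gamma_*$ is the infimum of all $\gamma$ satisfying (ii), then $\gamma_N\ge\gamma_*$ for all $N$, with equality when $N\ge n+m$.}
\end{thm}
\medskip

The control law comes from the next theorem. For $Z\succeq0$, define
\begin{align*}
  \cF_UV(X,Z)&:=|X|_S^2+|U|_R^2\\
  &\quad+\sup_YV\big(Y,Z+(X,U,Y)(X,U,Y)^\top\big).
\end{align*}

\begin{thm}[Solution to the Bellman equation]\label{thm:Bellman}
{\it Assume (ii) and $N\ge n+m$. Let
\begin{align}
  V_*(X,Z):=\sup\left(|X|^2_{P_0}-\E z_\theta(Z)\right), \label{eqn:Vstar}
\end{align}
with the supremum taken over all feasible scenarios. Then $V_*$ is finite and
\begin{align}
  V_*(X,Z)=\min_U\cF_UV_*(X,Z). \label{eqn:Bellman}
\end{align}
It is the smallest function $V$ with $V\ge\inf_U\cF_UV$ and $V\ge-\min_\theta z_\theta$. The minimum in \eqref{eqn:Bellman} is attained by
\begin{align}
  \mu(X,Z)=KX+D\,\Xi, \label{eqn:mu}
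\end{align}
where $K$ and $D$ depend only on $(XX^\top,Z)$, and $\Xi\in\R^{m\times N}$ is any matrix with $\Xi\Xi^\top=I$ and $X\Xi^\top=0$.}
\end{thm}

\begin{pf}
For a feasible scenario $\sigma$, let $V_\sigma$ be the expression inside the supremum in \eqref{eqn:Vstar}. A single leaf is feasible, so $-\min_\theta z_\theta\le V_*\le\gamma^2|X|^2$.

Call $\sigma$ \emph{strict} if $P_0\prec\gamma^2I$. A single leaf is strict. By (ii), any other feasible scenario becomes strict, and stays feasible, when $\epsilon I$ is subtracted from $P_0$. Hence it suffices to use strict scenarios in \eqref{eqn:Vstar}. For these, define the symmetric matrix $G_\sigma$ by
\begin{align*}
  |\xi|^2_{G_\sigma}=|x|_S^2+|u|_R^2+|\bar\theta_0\xi|^2_{f(P_0)}-\gamma^2\E|(\theta-\bar\theta_0)\xi|^2.
\end{align*}
Since $\E|v-\theta\xi|^2=|v-\bar\theta_0\xi|^2+\E|(\theta-\bar\theta_0)\xi|^2$, applying \eqref{eqn:f} to each column gives
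\begin{align}
  \cF_UV_\sigma(X,Z)=\langle G_\sigma,\Lambda\rangle-\E z_\theta(Z), \label{eqn:affine}
\end{align}
where $\Lambda=(X,U)(X,U)^\top$. Now join strict scenarios $\sigma_i$, with probabilities $p_i$, under a new root with matrix $P$. By \eqref{eqn:Ric}, the result is feasible if and only if
\begin{align}
  \diag(P,0)\preceq G:=\sum_ip_iG_{\sigma_i}. \label{eqn:join}
\end{align}

\step{Lower bound and minimality.}
Let $\sigma$ be feasible, with subtrees $\sigma_i$ at the children of the root. By \eqref{eqn:affine} and \eqref{eqn:join}, $V_\sigma\le\sum_ip_i\cF_UV_{\sigma_i}$ for every $U$. Hence $V_*\le\cF_UV_*$. If $V$ is as in the theorem, the same inequality gives $V_\sigma\le V$ by induction on the depth of $\sigma$.

\step{Upper bound.}
Fix $(X,Z)$. Let $\mathcal L$ be the set of all $\Lambda\succeq0$ of size $n+m$ with $\Lambda_{xx}=XX^\top$. Let $\mathcal H$ be the convex hull of the right hand sides of \eqref{eqn:affine}, viewed as affine functions on $\mathcal L$. Its elements have the form $h(\Lambda)=\langle G,\Lambda\rangle-z$, with $G$ as in \eqref{eqn:join}.

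Some $h^\circ\in\mathcal H$ has $G_{uu}\succ0$. Indeed, for small $\epsilon>0$, a root with matrix $\epsilon I$ followed by one leaf is a strict scenario, with $G_{uu}=R+B^\top f(\epsilon I)B$. By the assumption in Section~\ref{sec:notation}, an average of finitely many such matrices is positive definite. The sublevel sets of $h^\circ$ in $\mathcal L$ are compact, since $|\Lambda_{xu}|^2\le|X|^2\tr\Lambda_{uu}$.

We claim that
\begin{align}
  \inf_{\mathcal L}h\le V_*(X,Z)\quad\text{for all }h\in\mathcal H. \label{eqn:infh}
\end{align}
If $G_{uu}\succ0$, the infimum equals $|X|_P^2-z$, where $P=G_{xx}-G_{xu}G_{uu}^{-1}G_{ux}$. This $P$ satisfies \eqref{eqn:join}, so the infimum is $V_\sigma(X,Z)$ for a feasible $\sigma$. If $G_{uu}\succeq0$, apply this to $(1-\epsilon)h+\epsilon h^\circ$ to get $(1-\epsilon)\inf h+\epsilon\inf h^\circ\le V_*$, and let $\epsilon\to0$. In the remaining case the infimum is $-\infty$. This proves \eqref{eqn:infh}.

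By Lemma~\ref{lem:minimax} in the Appendix, there is one $\Lambda\in\mathcal L$ with $h(\Lambda)\le V_*(X,Z)$ for all $h\in\mathcal H$. Using the pseudo-inverse, put
\begin{align*}
  K=\Lambda_{ux}\Lambda_{xx}^\dagger,\qquad D=(\Lambda_{uu}-K\Lambda_{xx}K^\top)^{1/2}.
\end{align*}
A matrix $\Xi$ as in the theorem exists because $N\ge n+m$. The input \eqref{eqn:mu} then satisfies $(X,U)(X,U)^\top=\Lambda$. Thus $\cF_UV_*=\sup_\sigma\cF_UV_\sigma\le V_*$ at $(X,Z)$, with the supremum over strict scenarios.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:gain}.}
Clearly (iii) implies (i). Assume (ii) and use \eqref{eqn:mu}. Summing \eqref{eqn:Bellman} along a trajectory gives
\begin{align*}
  \sum_{t=0}^T\left(|X_t|_S^2+|U_t|_R^2\right)&\le V_*(0,0)-V_*(X_{T+1},Z_{T+1})\\
  &\le z_\theta(Z_{T+1})=\gamma^2\sum_{t=0}^T|W_t|^2,
\end{align*}
which is (iii).

Finally assume (i) and take a feasible scenario. Applying \eqref{eqn:gain} with $W=0$ shows that $RU_0=0$ and $BU_0=0$ for every model, so $U_0=0$ almost surely. The first disturbance can therefore move the state to any $X$, using the energy $|X|^2$. Reset the clock so that this state is $X_0$. Run the random walk independently of the controller's random numbers, let its leaf determine the model, and choose $W_t$ so that
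\begin{align*}
  X_{t+1}=(I-\gamma^{-2}P_{t+1})^{-1}\bar\theta_{t+1}(X_t,U_t).
\end{align*}
For each leaf, this is a fixed model and a causal linear disturbance, so \eqref{eqn:gain} applies. The pair $(X_t,U_t)$ depends on the walk only through the node at time $t$. Hence \eqref{eqn:f} and \eqref{eqn:Ric} give
\begin{align*}
  \E|X_t|^2_{P_t}\le\E\big[&|X_t|_S^2+|U_t|_R^2\\
  &-\gamma^2|W_t|^2+|X_{t+1}|^2_{P_{t+1}}\big].
\end{align*}
Sum up to the depth of the tree and use \eqref{eqn:gain}, averaged over the leaves. The result is $|X|^2_{P_0}\le\gamma^2|X|^2$, which proves (ii).
\end{pf*}

Both proofs remain valid when the rows of the signals belong to an infinite-dimensional real Hilbert space. With square integrable random variables as rows, Gram matrices become second moments, as in the Bellman operator of \cite{rantzer26}.

The proof also shows when the optimal controller explores. Suppose that a scenario attains the supremum in \eqref{eqn:Vstar}, and let $G$ be its matrix in \eqref{eqn:join}. Then \eqref{eqn:Bellman} gives $|(X,U)|_G^2\le|X|_{P_0}^2$ for $U=\mu(X,Z)$. Together with \eqref{eqn:join}, this implies
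\begin{align*}
  G_{ux}X+G_{uu}U=0,\qquad G_{uu}D=0.
\end{align*}
If $G_{uu}\succ0$, every plant applies the Riccati feedback of the least favorable scenario. Probing is confined to the null space of $G_{uu}$, where the value of information exactly offsets the cost of the input.

We next evaluate $\gamma_*$ for plants with many inputs. Let
\begin{align*}
  \phi(r):=\frac{r^6}{2r^2-1},\qquad r\ge1.
\end{align*}
With $p=r^{-2}$ we have $1/\phi(r)=p^2(2-p)$, so $\phi$ is increasing.
\medskip

\begin{thm}[Optimal gain for many inputs]\label{thm:kappa}
{\it Fix $n$, $S\succ0$ and a non-empty compact set $\mathcal C$ of stabilizable pairs $(A,\Gamma)$ of $n\times n$ matrices with $\Gamma\succeq0$. For $m\ge2n$, let $R=I$ and
\begin{align*}
  \cM=\{[A\;\,B]:B\in\R^{n\times m},\ (A,BB^\top)\in\mathcal C\}.
\end{align*}
Then $\gamma_*^2\ge\kappa(m-n)$ and
\begin{align}
  \lim_{m\to\infty}\frac{\gamma_*^2}{m}=\kappa:=\max\frac{\phi(|\lambda|)}{\tr(\Gamma-\Gamma_0)}. \label{eqn:kappa}
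\end{align}
The maximum is over $(A,\Gamma)\in\mathcal C$, $0\preceq\Gamma_0\preceq\Gamma$ and uncontrollable eigenvalues $\lambda$ of $(A,\Gamma_0)$ with $|\lambda|\ge1$. If there are none, then $\kappa=0$.}
\end{thm}
\medskip

The denominator is the part of $|B|^2$ that must be hidden from the controller to leave the mode $\lambda$ uncontrolled. The constant is a maximum over individual pairs $(A,\Gamma)$. Thus, to leading order, the worst-case gain is the same as if $A$ and $BB^\top$ were known. For this class, that makes precise the view in \cite{rantzer26} that $B$ is the central unknown in dual control.

\begin{pf}
The maximum is over a compact set, on which the denominator is positive by stabilizability. The bound $\limsup\gamma_*^2/m\le\kappa$ follows from Lemma~\ref{lem:upper} in the Appendix.

For the lower bound, assume $\kappa>0$ and take a maximizer in \eqref{eqn:kappa}. Put $p=|\lambda|^{-2}$, $d=\tr(\Gamma-\Gamma_0)$ and $\gamma^2=\kappa(m-n)$. Choose a complex vector $\ell\ne0$ with $\ell^*A=\lambda\ell^*$ and $\ell^*\Gamma_0=0$. Then $Q=\operatorname{Re}(\ell\ell^*)\succeq0$ satisfies $pA^\top QA=Q$ and $Q\Gamma_0^{1/2}=0$. Scale $\ell$ so that $Q\preceq S$ and
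\begin{align}
  (k-1)\|Q\|<\gamma^2<k\|Q\| \label{eqn:k}
\end{align}
for some integer $k$.

Let $F=[(\Gamma-\Gamma_0)^{1/2}\;\,0]\in\R^{n\times(m-n)}$. For every signed permutation matrix $O$ of size $m-n$, the input matrix $B_O=[\Gamma_0^{1/2}\;\,FO]$ gives a model in $\cM$. We construct a scenario in which the walk holds a candidate $O$, initially the identity. With probability $1-p$, it moves to a leaf with model $[A\;\,B_O]$. With probability $p$, it moves to a node with a new, uniformly drawn candidate. Nodes at depth $k$ are leaves, with the model of their candidate. At nodes that are not leaves, set $P_t=(k-t)Q$.

For uniform $O$, we have $\E O=0$ and $\E|FOv|^2=d|v|^2/(m-n)$. Condition on the event that a new candidate $O$ is drawn at time $t+1$. The final candidate is then uniform too. The second block of $\bar B_{t+1}$ is $(1-p)FO$, or $FO$ at depth $k$. Therefore
\begin{align*}
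  \gamma^2\E_t|(\theta-\bar\theta_{t+1})\xi|^2&\le\gamma^2p\big(1-(1-p)^2\big)\frac{d|u|^2}{m-n}\\
  &=|u|^2.
\end{align*}
On the same event, $\bar B_{t+1}$ has mean $[\Gamma_0^{1/2}\;\,0]$. Jensen's inequality and $f(P)\succeq P$ give
\begin{align*}
  \E_t|\bar\theta_{t+1}\xi|^2_{f(P_{t+1})}&\ge p(k-t-1)|Ax|_Q^2\\
  &=(k-t-1)|x|_Q^2.
\end{align*}
Since $Q\preceq S$, the inequality \eqref{eqn:Ric} holds. By \eqref{eqn:k}, the scenario is feasible and violates (ii). So the gain $\gamma$ is not achievable, and $\gamma_*\ge\gamma$.
\end{pf}

The last theorem gives a bound that is uniform in $n$, and shows that the number of plants cannot be ignored.
\medskip

\begin{thm}[Dependence on the number of plants]\label{thm:N}
{\it Let $S=I$, $R=I$ and $g\ge2$. Suppose that every $\theta\in\cM$ has $\|\theta\|\le g$ and a feedback $u=K_\theta x$ that achieves the gain $g$ for that model. Then, for all $n$, $m$ and $N$,
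\begin{align}
  \gamma_N\le\sqrt m\;C^{1+m/N}, \label{eqn:N}
\end{align}
where $C$ depends only on $g$. On the other hand, the set of all $[2I\;\,B]$ with orthogonal $B\in\R^{m\times m}$ satisfies the assumptions with $g=3$, and has $\gamma_N^2\ge4^{\lfloor m/(2N)\rfloor}/2$.}
\end{thm}

\begin{pf}
The bound \eqref{eqn:N} is Lemma~\ref{lem:epochs} in the Appendix. For orthogonal $B$, the assumptions hold with $K_\theta=-2B^\top$. As before, a finite gain requires $U_0=0$. Draw $B$ uniformly. Apply a unit disturbance $w$ to the first plant at time zero, and no other disturbance.

Let $k=\lfloor m/(2N)\rfloor$. Orthonormalize the columns of $U_1,\dots,U_k$ in order, adding a new direction whenever a column is dependent on the earlier ones. This gives $a_1,\dots,a_{kN}$, where $a_i$ is determined by the controller's random numbers and $Ba_1,\dots,Ba_{i-1}$. Given these, $Ba_i$ is uniform among the unit vectors orthogonal to the earlier images. The span of the images is therefore a uniformly distributed subspace. Its mean square distance from $w$ is $1-kN/m\ge1/2$. The first column of $X_{k+1}$ differs from $2^kw$ by an element of this span, so $\E|X_{k+1}|^2\ge4^k/2$.
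\end{pf}

\section{Examples}

\step{Unknown input direction.}
Let $n=1$, $S=1$, $R=0$ and $a>0$. Consider all models $\theta=s[a\;\,b^\top]$, where $s=\pm1$ and $b$ is a unit vector in $\R^m$. We show that, for every $m$,
\begin{align*}
  \gamma_*=a+\sqrt{1+a^2}.
\end{align*}
The same constant appears for sign uncertainty in \cite{vinnicombe,rantzerfull}.

Let $\gamma>1$, $c=1-\gamma^{-2}$ and $y_t=1-\gamma^{-2}P_t$. Then (ii) reads $y_0\ge0$, and \eqref{eqn:Ric} becomes
\begin{align}
  (c-y_t)x^2\le\E_t\left[(\bar\theta_{t+1}\xi)^2/y_{t+1}-(\theta\xi)^2\right]. \label{eqn:scalar}
\end{align}

Suppose that $2a\le\gamma c$. We prove by induction from the leaves that $y_t\ge c(1+|\bar b_t|)/2$, where $\bar b_t=\E_tb$. Take a unit vector $e$ with $e^\top\bar b_t=|\bar b_t|$. For a unit vector $v$, let $\tilde e=2(v^\top e)v-e$. Splitting $e$ and $b$ into parts parallel and orthogonal to $v$ gives
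\begin{align*}
  \big(v^\top(e-b)\big)^2\le(1-e^\top b)(1-\tilde e^\top b).
\end{align*}
By the Cauchy--Schwarz inequality, it follows that
\begin{align*}
  |\E_{t+1}[s(e-b)]|^2\le(1-e^\top\bar b_{t+1})(1+|\bar b_{t+1}|).
\end{align*}
Sum \eqref{eqn:scalar} over $\xi=(e^\top v,-av)$, with $v$ in an orthonormal basis. The induction hypothesis gives
\begin{align*}
  c-y_t\le2a^2(c^{-1}-1)(1-|\bar b_t|)\le c(1-|\bar b_t|)/2,
\end{align*}
as required.

Conversely, suppose that $2a>\gamma c$. Use only $s=1$ and two opposite vectors $\pm b$. Start from a root with $P=0$ and two equally likely leaves. Repeatedly add a new root, which leads to the old tree with probability $\gamma^{-2}$. With probability $c/2$ for each of the two models, it leads instead to a node with $P=1$ followed by a leaf with that model. By \eqref{eqn:scalar}, the root value $y>0$ can then be replaced by $c-a^2/(\gamma^2y)$. This lowers $y$ by at least $2a/\gamma-c>0$, so eventually $y<0$ and (ii) fails. (If $y=0$ occurs, increase it slightly and continue.) The threshold $2a=\gamma c$ is the stated value of $\gamma_*$.

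\step{A second order plant.}
The example in \cite{rantzer26} has eigenvalues $1.1$ and $0.5$, and is stabilizable with the input vector $b=(1.2,-0.6)$. Let $B=bv^\top$ with an unknown unit vector $v\in\R^m$, and let $R=I$. Here $\Gamma=bb^\top$, and only $\Gamma_0=0$ leaves the unstable mode uncontrollable. Theorem~\ref{thm:kappa} gives $\gamma_*^2/m\to\phi(1.1)/|b|^2\approx0.693$.

\step{One spatially invariant plant.}
Copies need not be separate plants. Let $A$ and $B$ be real convolution operators on vector valued sequences in $\ell_2(\mathbb Z)$, as in \cite{bamieh}, and let $S=I$, $R=I$. Assume that the symbols $\theta(\omega)$, $\omega\in[0,\pi]$, form a compact set of continuous functions. Let $\gamma_{\rm opt}$ be the infimum of the gains achieved by deterministic, centralized controllers.

Divide $[0,\pi]$ into $k$ equal intervals and freeze each symbol at the midpoints. The largest resulting error $\epsilon_k$, in spectral norm, tends to zero as $k\to\infty$. The frozen values define a set $\cM_k$ of real block diagonal models with $2nk$ states and $2mk$ inputs. After Fourier transformation, the frozen plant is exactly \eqref{eqn:system} for $\cM_k$, with rows in $L_2[0,\pi/k]$. Its optimal gain is therefore $\gamma_*(\cM_k)$. Passing between the two plants changes the disturbance by at most $\epsilon_k|(x_t,u_t)|$, so the triangle inequality gives
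\begin{align*}
  \left|1/\gamma_{\rm opt}-1/\gamma_*(\cM_k)\right|\le\epsilon_k.
\end{align*}
Thus Theorem~\ref{thm:gain} determines the optimal gain of this single plant.

\section{Conclusions and Future Work}

With at least $n+m$ identical plants, minimax dual control has an exact description by Riccati inequalities. It covers joint uncertainty in $A$ and $B$, several inputs and models without a common Lyapunov function. Neither more plants nor randomization can lower the gain further.

Three questions are left open. The first is to identify the model sets for which $\gamma_1=\gamma_*$, since Theorem~\ref{thm:N} shows that the gap can be exponential. The second is whether the threshold $n+m$ can be lowered. The third is to find classes for which \eqref{eqn:Vstar} can be computed efficiently.

\section{Appendix}

The first lemma is a standard form of the minimax theorem.
\medskip

\begin{lem}\label{lem:minimax}
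{\it Let $\mathcal L$ be a non-empty closed convex subset of a Euclidean space. Let $\mathcal H$ be a convex set of affine functions, one of which has compact sublevel sets in $\mathcal L$. If $\inf_{\mathcal L}h\le c$ for all $h\in\mathcal H$, then some $\Lambda\in\mathcal L$ satisfies $h(\Lambda)\le c$ for all $h\in\mathcal H$.}
\end{lem}

\begin{pf}
Suppose that $\max_ih_i>c+\epsilon$ on $\mathcal L$, for some $h_1,\dots,h_k\in\mathcal H$ and $\epsilon>0$. Separate the image of $\mathcal L$ under $(h_1,\dots,h_k)$ from $(-\infty,c+\epsilon)^k$. This gives a convex combination of the $h_i$ that is at least $c+\epsilon$ on $\mathcal L$, a contradiction. Hence the closed sets $\{\Lambda\in\mathcal L:h(\Lambda)\le c+\epsilon\}$ have the finite intersection property. One of them is compact, so they have a common point.
\end{pf}

\begin{lem}\label{lem:upper}
{\it In the setting of Theorem~\ref{thm:kappa}, fix $\kappa_2>\kappa$ and let $\gamma^2=\kappa_2m$. There is a constant $M$ such that, for all sufficiently large $m$, every feasible scenario has $P_0\preceq MI$.}
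\end{lem}

\begin{pf}
Since \eqref{eqn:Ric} holds for all inputs, we may bound $P_0$ using a test input that depends on the current node. This input will try feedback gains from a finite list, using only input directions that the scenario has already disclosed.

\step{Step 1 (A finite list of gains).}
Fix $\kappa_1\in(\kappa,\kappa_2)$. Consider triples $(A,\Gamma,\Gamma_0)$ with $(A,\Gamma)\in\mathcal C$ and $0\preceq\Gamma_0\preceq\Gamma$. Say that a triple \emph{fits} a matrix $K$, a norm on $\R^n$ and a number $r$ if the induced norm of $A+\Gamma_0K$ is less than $r$, and either $r<1$ or
\begin{align*}
  r>1\quad\text{and}\quad\kappa_1\tr(\Gamma-\Gamma_0)>\phi(r).
\end{align*}
Every triple has a fit: place the controllable poles of $(A,\Gamma_0)$ at zero, take $r$ slightly above the resulting spectral radius and use \eqref{eqn:kappa}. Fitting is an open condition, and the triples form a compact set. Hence there is a list $(K_j,|\cdot|_{(j)},r_j)$, $j=1,\dots,J$, with $r_1\le\dots\le r_J$, such that every triple fits some entry.

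Let $\beta>0$ bound $\tr\Gamma$ on $\mathcal C$. Choose $\delta\in(0,\beta]$ with
\begin{align*}
  c:=\kappa_1\big(\kappa_2^{-1}+3\sqrt{\beta\delta}\big)<1.
\end{align*}
If $r_j<1$, put $p_j=1$. If $r_j>1$, define $p_j\in(0,r_j^{-2})$ by $p_j^2(2-p_j)=c/\phi(r_j)$. Then $\alpha:=\max_jp_jr_j^2<1$.

A horizon $T\ge1$ and the constant $M$ will be fixed in Step~5, independently of $m$. By induction on the depth, we may assume that $P\preceq MI$ at all nodes below the root. It remains to prove $|x_0|^2_{P_0}\le M$ for every unit vector $x_0$ with $|x_0|^2_{P_0}\ge0$.

Below, $o(1)$ denotes a random variable whose mean absolute value tends to zero as $m\to\infty$. All $o(\cdot)$ and $O(\cdot)$ estimates may depend on $T$ and $M$, but are uniform in the scenario and in $x_0$. Only times up to $T$ are considered.

\step{Step 2 (What must be disclosed).}
Let $E$ be an orthogonal projector on $\R^m$ that is known at time $t$. Put $x=0$ in \eqref{eqn:Ric} and sum over $u$ in an orthonormal basis of the range of $E$. For large $m$ we have $f(P_{t+1})\preceq2MI$, so
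\begin{align}
  \gamma^2\E_t|(B-\bar B_{t+1})E|^2\le\rank E+2M\beta. \label{eqn:probe}
\end{align}
With $v_t:=\E_t|B-\bar B_t|^2$, the choice $E=I$ gives
\begin{align}
  \E_tv_{t+1}\le\kappa_2^{-1}+o(1). \label{eqn:budget}
\end{align}
Let $E_t$ project onto the span of the rows of $\bar B_0,\dots,\bar B_{t-1}$, with $E_0=0$. It is known at time $t-1$ and has rank at most $nt$. So \eqref{eqn:probe} also gives
\begin{align}
  \E|(B-\bar B_t)E_t|^2=O(1/m). \label{eqn:known}
\end{align}
Put $s_t:=|\bar B_tE_t|^2\in[0,\beta]$.

\step{Step 3 (The test input).}
Keep two counters $(\tau,j)$, initially $(0,1)$. Using their values at time $t$, set
\begin{align*}
  L_t=E_\tau\bar B_\tau^\top K_j,\quad u_t=L_tx_t,\quad x_{t+1}=\bar\theta_{t+1}(x_t,u_t).
\end{align*}
If $s_{t+1}\ge s_\tau+\delta$, reset the counters to $(t+1,1)$. Otherwise, increase $j$ by one if $j<J$ and
\begin{align*}
  |x_{t+1}|_{(j)}>r_j|x_t|_{(j)}+m^{-1/12}.
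\end{align*}
The matrices $L_t$ and $\bar\theta_t$ are uniformly bounded. Hence $\sum_{t<T}(|x_t|_S^2+|u_t|^2)\le c_T$, with $c_T$ independent of $m$ and $M$.

Define $\tilde P_T=MI$. For $t<T$, define $|x|^2_{\tilde P_t}$ as the right hand side of \eqref{eqn:Ric} with $u=L_tx$, with $f(\tilde P_{t+1})$ in place of $f(P_{t+1})$, and with the factor $\gamma^2$ of the last term lowered to $m^{1/3}$. For large $m$, backward induction gives $\|\tilde P_t\|=O(m^{1/3})$, $\|f(\tilde P_t)-\tilde P_t\|=O(m^{-1/3})$ and $P_t\preceq\tilde P_t$. Summing along the test trajectory yields
\begin{align}
  |x_0|^2_{P_0}&\le c_T+M\,\E|x_T|^2+O(m^{-1/3})\notag\\
  &\quad-m^{1/3}\,\E\sum_{t<T}|x_{t+1}-Ax_t-Bu_t|^2. \label{eqn:cost}
\end{align}
The left hand side is non-negative, so the last expectation is $O(m^{-1/3})$. By \eqref{eqn:known} and Chebyshev's inequality, there is an event $\Omega$, of probability tending to one, on which
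\begin{align}
  |x_{t+1}-(A+BE_\tau B^\top K_j)x_t|_{(j)}\le m^{-1/12} \label{eqn:good}
\end{align}
for all $t<T$. On $\Omega$, the counter $j$ never passes an entry fitted by $(A,BB^\top,BE_\tau B^\top)$. Since the $r_j$ are ordered and $\phi$ is increasing, it follows that on $\Omega$
\begin{align}
  r_j>1\quad\Longrightarrow\quad|B(I-E_\tau)|^2\ge\phi(r_j)/\kappa_1. \label{eqn:hidden}
\end{align}

\step{Step 4 (Unstable intervals are short).}
For $t<T$, let $\chi_{t+1}$ be one if the counters are unchanged from $t$ to $t+1$, and zero otherwise. Put $h_t=\E_t\chi_{t+1}$. Suppose that $r_j>1$ at time $t$, and let $F=B(I-E_\tau)$.

The projectors are nested and $\bar B_tE_{t+1}=\bar B_t$, so $\E_tF=\E_t[FE_{t+1}]$. By \eqref{eqn:known},
\begin{align*}
  |FE_{t+1}|^2=|BE_{t+1}|^2-|BE_\tau|^2=s_{t+1}-s_\tau+o(1),
\end{align*}
which is at most $\delta+o(1)$ when $\chi_{t+1}=1$. Split the expectation according to $\chi_{t+1}$ and apply the Cauchy--Schwarz inequality to get
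\begin{align*}
  |\E_tF|\le\sqrt\delta+\sqrt{(1-h_t)\,\E_t[(1-\chi_{t+1})|F|^2]}+o(1).
\end{align*}
Since $v_t\ge\E_t|F|^2-|\E_tF|^2$ and $|F|^2\le\beta$, we obtain from \eqref{eqn:hidden} that
\begin{align*}
  &v_t+3\sqrt{\beta\delta}\\
  &\quad\ge\E_t\big[(\chi_{t+1}+h_t(1-\chi_{t+1}))|F|^2\big]-o(1)\\
  &\quad\ge h_t(2-h_t)\,\phi(r_j)/\kappa_1-o(1).
\end{align*}
For $t+1<T$, use this at time $t+1$ on the event $\chi_{t+1}=1$. Together with \eqref{eqn:budget}, it gives
\begin{align*}
  \E_t[\chi_{t+1}h_{t+1}(2-h_{t+1})]\le p_j^2(2-p_j)+o(1).
\end{align*}
Let $\psi_t=\min\{h_t/p_j,1\}$. The function $h(2-h)$ is concave and increasing on $[0,1]$, so $p_j(2-p_j)\psi_t\le h_t(2-h_t)$. Combining this with $\psi_{t+1}\le1$ gives
\begin{align*}
  \E_t[\chi_{t+1}\psi_{t+1}]\le\min\{h_t,p_j\}+o(1)=p_j\psi_t+o(1).
\end{align*}
We iterate and use $h_t\le\psi_t\le1$. For $t+k\le T$, the result is
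\begin{align}
  \E_t[\chi_{t+1}\cdots\chi_{t+k}]\le p_j^{k-1}+o(1). \label{eqn:survive}
\end{align}
This also holds trivially when $r_j<1$ or $k=0$.

\step{Step 5 (Contraction).}
The times $0,\dots,T-1$ split into at most $q=J\lceil1+\beta/\delta\rceil$ intervals on which the counters are constant. Consider one of them, with first time $t$, length $l$ and index $j$. On $\Omega$, each of its steps except possibly the last satisfies $|x_{i+1}|_{(j)}\le r_j|x_i|_{(j)}+m^{-1/12}$. For $j<J$ this is the switching rule. For $j=J$ the entry must fit, and \eqref{eqn:good} applies. The last step has bounded gain. Hence, on $\Omega$,
\begin{align*}
  |x_{t+l}|^2\le C_1r_j^{2l}|x_t|^2+O(m^{-1/12}).
\end{align*}
By \eqref{eqn:survive}, the probability of this length, given the node at time $t$, is at most $p_j^{l-2}+o(1)$.

Fix a partition into intervals and condition on their first times, in reverse order. The contribution of this partition to $\E|x_T|^2$ is at most $C_2^q\alpha^T+o(1)$. Here $C_1,C_2\ge1$ do not depend on $T$, $M$ or $m$. There are at most $T^q$ partitions, and $x_T$ is bounded also outside $\Omega$. Thus
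\begin{align*}
  \E|x_T|^2\le(C_2T)^q\alpha^T+o(1).
\end{align*}
Choose $T$ with $(C_2T)^q\alpha^T\le1/2$, and then $M=2c_T+2$. Now \eqref{eqn:cost} gives $|x_0|^2_{P_0}\le M-1+o(1)$, which is at most $M$ for large $m$.
\end{pf}

\begin{lem}\label{lem:markov}
{\it Under the assumptions of Theorem~\ref{thm:N}, there are an integer $H\ge1$ and $\epsilon>0$, depending only on $g$, with the following property. If $\theta,\hat\theta\in\cM$ satisfy $\|A^jB-\hat A^j\hat B\|\le2\epsilon$ for $0\le j<H$, then the plant $\theta$ with $u=K_{\hat\theta}x$ satisfies
\begin{align*}
  \sum_{t\le T}|(x_t,u_t)|^2\le25g^6\Big(|x_0|^2+\sum_{t<T}|w_t|^2\Big).
\end{align*}}
\end{lem}

\begin{pf}
An initial state can be produced by a disturbance. So under $K_\theta$, the free response $\xi=(x,u)$ of $\theta$ satisfies $\sum_{k\ge t}|\xi_k|^2\le g^2|x_t|^2$. It follows that $\|(I,K_\theta)\|\le g$, and that these tail sums shrink by at least the factor $1-g^{-2}$ in each step.

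Let $\Phi_j$ be the impulse response of the plant $\theta$ from $r=u-K_\theta x$ to $\xi$. Then $\|\Phi_0\|=1$ and $\|\Phi_j\|\le g^2(1-g^{-2})^{(j-1)/2}$ for $j\ge1$. If $\Upsilon_j$ is the input part of $\Phi_j$, then
\begin{align*}
  (\theta-\hat\theta)\Phi_j=(B-\hat B)\Upsilon_j+\sum_{k<j}(A-\hat A)A^kB\,\Upsilon_{j-1-k}.
\end{align*}
With $\Delta_k=A^kB-\hat A^k\hat B$, we have $(A-\hat A)A^kB=\Delta_{k+1}-\hat A\Delta_k$. Choosing first $H$ large, to handle $j\ge H$, and then $\epsilon$ small therefore gives
\begin{align*}
  \sum_{j\ge0}\|(\theta-\hat\theta)\Phi_j\|\le1/(2g^2).
\end{align*}

Now take the trajectory in the lemma. Let $\|\cdot\|_2$ be the $\ell_2$-norm on $[0,T]$ and $d^2=|x_0|^2+\sum_{t<T}|w_t|^2$. We can write $\xi=\xi^0+\Phi*r$, where $\xi^0$ is the response to $(x_0,w)$ under $K_\theta$. Here $\|\xi^0\|_2\le gd$ and $\|r\|_2\le g\|\xi\|_2$. Moreover, $\xi$ is a trajectory of $\hat\theta$ under $K_{\hat\theta}$, with disturbance $w+(\theta-\hat\theta)\xi$. Hence
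\begin{align*}
  \|\xi\|_2\le g\big(d+2g^2d+\|\xi\|_2/(2g)\big),
\end{align*}
which gives $\|\xi\|_2\le5g^3d$.
\end{pf}

\begin{lem}\label{lem:epochs}
{\it Under the assumptions of Theorem~\ref{thm:N}, a deterministic controller achieves the gain bound \eqref{eqn:N}.}
\end{lem}

\begin{pf}
Let $p=\min\{m,\lceil N/2\rceil\}$ and $k=\lceil m/p\rceil\le1+2m/N$. Define $F_i\in\R^{m\times p}$ by $[F_1\,\cdots\,F_k]=[I\;\,0]$. Take $H$ and $\epsilon$ from Lemma~\ref{lem:markov}, and choose $\rho\ge2g^H$ with
\begin{align}
  (g^H+2)\sum_{l\ge1}(g^H/\rho)^l\le\epsilon. \label{eqn:rho}
\end{align}
Put $e_t^2=|X_t|^2+\sum_{s<t}|(X_s,U_s)|^2$. The controller works in epochs. The input is zero until $e_t>0$, when the first epoch starts.

Count time from the start of an epoch, and let $e=e_0$ and $q=e/\sqrt p$. Since $N-p+1\ge p$, the $p$ smallest eigenvalues of $X_0^\top X_0$ are at most $q^2$. So there is $\Xi\in\R^{p\times N}$ with $\Xi\Xi^\top=I$ and $\|X_0\Xi^\top\|\le q$. Apply
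\begin{align*}
  U_{(i-1)H}=\rho^iqF_i\Xi,\qquad i=1,\dots,k,
\end{align*}
and zero input at the other times before $kH$. For $0\le j<H$, form
\begin{align*}
  M_j=\sum_{i=1}^k\frac1{\rho^iq}X_{(i-1)H+j+1}\Xi^\top F_i^\top.
\end{align*}
Choose $\hat\theta\in\cM$ to minimize $\max_j\|M_j-\hat A^j\hat B\|$, and use $U=K_{\hat\theta}X$ from time $kH$ on.

Suppose that the disturbance energy so far in the epoch is at most $q^2$. The inputs contribute to $M_j$ the matrix
\begin{align*}
  A^jB+\sum_{l\ge1}\rho^{-l}A^{lH+j}B\sum_{i>l}F_{i-l}F_i^\top,
\end{align*}
where each inner sum is a shift matrix, of norm at most one. The initial state and the disturbances contribute a matrix of norm at most $2\sum_i(g^H/\rho)^i$. By \eqref{eqn:rho}, $\|M_j-A^jB\|\le\epsilon$. Hence Lemma~\ref{lem:markov} applies to every plant from time $kH$ on. During round $i$ of the probing, the Frobenius norms of the states and inputs are at most a constant times $\rho^ie$. Altogether, $e_t\le\Theta e$ with $\Theta=c\rho^k$, where $c\ge1$ depends only on $g$.

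Start a new epoch as soon as $e_t>\Theta e$. Let $d_t^2$ be the total disturbance energy before time $t$, over all epochs. At a restart, the previous paragraph shows that $d_t>e/\sqrt p$. One step earlier, $e_{t-1}\le\Theta e$ and $|U_{t-1}|\le g\Theta e$. Therefore
\begin{align*}
  e_t\le3g^2\Theta e+d_t\le4g^2\Theta\sqrt p\,d_t.
\end{align*}
The last bound also holds when the first epoch starts. Hence $e_t\le4g^2\Theta^2\sqrt p\,d_t$ at all times, which proves \eqref{eqn:N}.
\end{pf}

\end{document}
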